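# La platitude en dimension différentielle 2 descend le long des extensions liouvilliennes

Claude

*Autonomous unpublished manuscript*

# Flatness in differential dimension 2 descends along Liouvillian extensions

**Abstract.** In differential algebra, a parametrizable system of dimension 2 is flat if and only if it is a specialization of a flat system of dimension 2. Hence a system of dimension 2 with a flat Liouvillian extension has algebraic flat outputs. Descent also holds for analytic systems with two controls, when the given flat outputs are rational in the added variables. Examples show that parametrizability alone does not suffice.

**Résumé.** En algèbre différentielle, un système paramétrable de dimension 2 est plat si et seulement s'il est une spécialisation d'un système plat de dimension 2. Un système de dimension 2 ayant une extension liouvillienne plate possède donc des sorties plates algébriques. La descente vaut aussi pour les systèmes analytiques à deux commandes, si les sorties données sont rationnelles en les variables ajoutées. La seule existence d'un paramétrage ne suffit pas.

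## Version française abrégée

Deux sorties plates définissent une filtration dont le degré de transcendance croît d'au plus 2 à chaque pas. Pour un système paramétrable de dimension 2, l'existence d'une telle filtration caractérise la platitude (lemme 9). Or cette propriété passe au corps résiduel d'une place différentielle (th. 3). On élimine ainsi les primitives et leurs exponentielles en les faisant tendre vers l'infini (th. 4 et 7). Pour un système algébrique stationnaire, on élimine de même les fonctions du temps prises dans un corps de Hardy (th. 5). Une extension de Picard–Vessiot plate se réduit, à extension algébrique près, à six variables exogènes au plus (th. 6).

## Introduction

A system is parametrizable when its solutions can be written in terms of arbitrary functions and their derivatives. It is flat [2] when these functions can in turn be computed from the solution. Whether the first property implies the second is the problem of replacing an exogenous feedback by an endogenous one; see [7, 8]. The answer is positive for one control [3]. For two controls, the birational form of the question has a negative answer [4].

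Ollivier and Sadik [1] stated that every parametrizable system of differential dimension 2 is flat. They deduced that time can be removed from the flat outputs of a stationary system, a question of [6], and they asked for a version in differential algebra.

Their statement needs a further hypothesis. Example 12 contradicts it, and Example 14 locates the faulty step. We therefore look for the conditions under which it holds. In differential algebra we give a necessary and sufficient one, over any base field of characteristic 0. This condition is automatic when the exogenous variables are integrals and exponentials of integrals, whatever their number and whatever the order of the parametrization. Rational flat outputs then give rational flat outputs. The method also treats time dependence, linear exogenous equations and analytic systems.

The proof is modelled on the specialization of ruled varieties [10]. Differentiation with respect to the highest derivative goes back to Hilbert and Rouchon [5]. The Liouvillian systems of [9] concern the opposite inclusion, since there the small system is the flat one. Linearizable quotients by symmetry groups are studied in [14]. No result of [1] is used in our proofs.

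## 1. Flat systems and specializations

Fields have characteristic 0. The derivation is written $\delta$ or with a prime, and $\bar K$ is the algebraic closure of $K$. A *system* $K/k$ is a differential field extension that is algebraic over a finitely generated one. Its *dimension* is its differential transcendence degree.

**Definition 1.** — *A system $K/k$ is* flat *if it is algebraic over $k\langle z_1,\dots,z_m\rangle$ for some differentially independent $z_i\in K$, called* flat outputs. *It is* parametrized *by a flat system $L/k'$ if $K\subset L$, $k\subset k'$, and $K$ and $k'$ are algebraically disjoint over $k$. It is* parametrizable *if such an $L/k'$ exists.*

Flatness in the sense of [2] is flatness of $\bar K/k$. The extension $k'/k$ is the counterpart of the change of base allowed in [1]. For a real rational control system, flat outputs in $K$ are flat outputs in the smooth sense on a dense open set.

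**Definition 2.** — *A* differential place *of $L$ is the residue map of a valuation ring of $L$ such that the ring and its maximal ideal are stable under $\delta$. A system $K/k$ is a* specialization *of $L/k'$ if $L$ has a differential place with residue field $K$, for which the residue field of $k'$ is an algebraic extension of $k$.*

**Theorem 3.** — *A parametrizable system of dimension 2 is flat if and only if it is a specialization of a flat system of dimension 2.*

An extension $K(\theta_1,\dots,\theta_s)$ is *Liouvillian* if each $\theta_i$ is either algebraic over $K_{i-1}=K(\theta_1,\dots,\theta_{i-1})$, or transcendental over it with
$$\theta_i'=\alpha_i\theta_i+\beta_i,\qquad \alpha_i,\beta_i\in K_{i-1}.\tag{1}$$
It is *purely Liouvillian* if there is no algebraic step. New constants are allowed.

**Theorem 4** (Liouvillian descent). — *Let $K/k$ have dimension 2 and be parametrized by $L/k'$, where $k'/k$ has finite transcendence degree.*

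*a) If $L/K$ is purely Liouvillian, then $K/k$ is flat.*

*b) If $L$ is algebraic over a Liouvillian extension of $K$, then $\bar K/k$ is flat.*

A *Hardy field* is a field of germs at $+\infty$ of real functions of $t$ that is stable under differentiation. An example is $\mathbf R(t,e^t,\log t)$.

**Theorem 5.** — *Let $K/\mathbf R$ have dimension 2, and let $H\supset\mathbf R$ be a Hardy field. If the fraction field of $K\otimes_{\mathbf R}H$ is flat over $H$, then $K/\mathbf R$ is flat.*

Linear exogenous equations cannot always be eliminated (Example 13). However, the number of variables that must be kept is bounded independently of their order.

**Theorem 6.** — *Let $K/k$ have dimension 2, and assume that the field of constants of $K$ is algebraically closed. Let $L/K$ be a Picard–Vessiot extension such that $\bar L/k$ is flat. Then the tori of its Galois group have dimension at most 2. Moreover, some intermediate differential field $M$ has $\operatorname{trdeg}M/K\le6$ and $\bar M/k$ flat.*

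Finally, let $V$ be a real analytic system $x'=f(t,x,u)$ with two controls, on a connected open set of the space of $(t,x,u,u',\dots)$. Let $\mathcal K$ be the fraction field of the analytic functions of finitely many coordinates on this set.

**Theorem 7.** — *Add to $V$ new states $\theta_1,\dots,\theta_s$ satisfying (1), with $\alpha_i,\beta_i\in\mathcal K(\theta_1,\dots,\theta_{i-1})$.*

*a) If the enlarged system has flat outputs in $\mathcal K(\theta_1,\dots,\theta_s)$, then $V$ is flat on a dense open set.*

*b) Suppose that $V$ is stationary, that $t$ is omitted from $\mathcal K$, and that $\theta_1=t$. If the enlarged system has time-dependent flat outputs in $\mathcal K(\theta_1,\dots,\theta_s)$, then $V$ has time-independent flat outputs near each point of a dense open set.*

## 2. Rouchon's argument and filtrations

For $A\subset K$, let $[A]$ be the field of elements of $K$ that are algebraic over $k(A)$. For a subfield $S=[S]$, put $S^+=[S\cup S']$. We use three standard facts.

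**(F1)** If $\operatorname{trdeg}S/k$ is finite, the sequence $\operatorname{trdeg}S^+/S,\ \operatorname{trdeg}S^{++}/S^+,\dots$ is non-increasing. Its limit is the dimension of $k\langle S\rangle/k$ [11, ch. II].

**(F2)** Let $F_1\subset F_2$ be valued fields. The transcendence degree of the residue extension, plus the rational rank of the quotient of the value groups, is at most $\operatorname{trdeg}F_2/F_1$. This is Abhyankar's inequality [12, ch. VI, §10].

**(F3)** In a flat system $L/k'$, the derivations $\partial_r=\partial/\partial z^{(r)}$ attached to a flat output $z$ commute, and $[\partial_r,\delta]=\partial_{r-1}$ for $r\ge1$. The *order* of $h$ in $z$ is the largest $r$ with $\partial_rh\ne0$. In that case $h'$ has order $r+1$, and $\partial_{r+1}h'=\partial_rh$.

It follows from (F3) that, in a parametrizable system $K/k$, every element that is differentially algebraic over $k$ is algebraic over $k$.

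The first lemma is an algebraic form of the theorem on one control [3]. We prove it because we need the output to lie in the given field.

**Lemma 8.** — *A parametrizable system $B/k$ of dimension 1 is flat.*

*Proof.* — By (F1), there are subfields $S=[S]$ of finite transcendence degree $n$ with
$$B=[k\langle S\rangle],\qquad \operatorname{trdeg}S^+/S=1.$$
Choose one with $n$ minimal, and let $x_1,\dots,x_n$ be a transcendence basis of $S$.

Let $L/k'$ parametrize $B$. Take a flat output $z$ of $L$ on which some $x_i$ depends. Let $r$ be the largest order of the $x_i$ in $z$, attained say by $x_1$. The derivation $\partial_{r+1}$ kills $S$ but not $x_1'$. Hence $S^+=[S\cup\{x_1'\}]$, and the kernel of $\partial_{r+1}$ on $S^+$ is $S$.

Put $D=(\partial_rx_1)^{-1}\partial_r$. For $h\in S$,
$$Dh=\partial_{r+1}h'\,/\,\partial_{r+1}x_1'.$$
Differentiating the minimal polynomial of $h'$ over $S(x_1')$ shows that this quotient lies in $S^+$. It is killed by $\partial_{r+1}$, because $\partial_{r+1}$ commutes with $\partial_r$. Therefore $DS\subset S$.

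Let $F$ be the kernel of $D$ in $L$, so that $\operatorname{trdeg}L/F=1$, and put $S_0=S\cap F$. A subfield stable under a derivation is linearly disjoint, over its own constants, from the constants of the larger field [11, ch. II, §1]. Applied to $D$, this gives $\operatorname{trdeg}S/S_0=1$.

For $h\in S_0$ we have $\partial_{r+1}h'=\partial_rh=0$, so $h'\in S$. Thus $S_0\subset S_0^+\subset S$. The equality $S_0^+=S$ would contradict the minimality of $n$. So $S_0^+=S_0$, and $S_0$ is differentially algebraic over $k$, hence algebraic. This gives $n=1$, and $x_1$ is a flat output. ∎

**Lemma 9.** — *Let $K/k$ be parametrizable of dimension 2. Assume that $K$ is the union of subfields $[k]=E_{-1}\subset E_0\subset E_1\subset\cdots$ such that*
$$E_r=[E_r],\qquad E_r'\subset E_{r+1},\qquad \operatorname{trdeg}E_{r+1}/E_r\le2.$$
*Then $K/k$ is flat.*

*Proof.* — Let $r$ be the least index for which $k\langle E_r\rangle$ has dimension 2. For $s\ge r$, (F1) gives $\operatorname{trdeg}E_s^+/E_s\ge2$. As $E_s^+\subset E_{s+1}$, these two fields are equal. Hence $K=[k\langle E_r\rangle]$.

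The system $B=[k\langle E_{r-1}\rangle]$ is parametrizable, of dimension $b\le1$. It is algebraic over $k$ if $b=0$, and flat by Lemma 8 if $b=1$. In both cases it has $b$ flat outputs.

We have $E_{r-1}^+\subset B\cap E_r$, and $\operatorname{trdeg}E_{r-1}^+/E_{r-1}\ge b$ by (F1). So a transcendence basis of $E_r$ over $E_{r-1}^+$ has at most $2-b$ elements. Add to it the flat outputs of $B$. We obtain at most two elements, and $K$ is algebraic over the differential field that they generate over $k$. Since $K/k$ has dimension 2, they are two flat outputs. ∎

## 3. Passing to the limit

*Proof of Theorem 3.* — A flat system is a specialization of itself. Conversely, let $K/k$ be a specialization of $L/k'$, with flat outputs $z_1,z_2$.

For $r\ge-1$, let $F_r$ be the relative algebraic closure in $L$ of $k'(z_1^{(l)},z_2^{(l)}:0\le l\le r)$. Let $R_r\subset K$ be its residue field, and put $E_r=[R_r]$.

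The $F_r$ exhaust $L$, so the $E_r$ exhaust $K$. By (F2), we have $E_{-1}=[k]$ and $\operatorname{trdeg}E_{r+1}/E_r\le2$. The place commutes with $\delta$, and $F_r'\subset F_{r+1}$. Hence $R_r'\subset R_{r+1}$, and then $E_r'\subset E_{r+1}$. Lemma 9 applies. ∎

*Proof of Theorem 4.* — Consider a transcendental step $N(\theta)/N$ with $\theta'=\alpha\theta+\beta$, and put $\pi=1/\theta$. The formula
$$(c\pi^e)'=\bigl(c'-ec(\alpha+\beta\pi)\bigr)\pi^e,\qquad c\in N,$$
extends the derivation to Laurent and Puiseux series in $\pi$. It does not lower exponents. So evaluation at $\pi=0$ is a differential place of $N(\theta)$ with residue field $N$, and it is the identity on $N$.

If $N$ is algebraically closed, so is the field of Puiseux series. It then contains $\overline{N(\theta)}$ as a differential subfield, because derivations extend uniquely to algebraic extensions. The place thus extends to $\overline{N(\theta)}$, still with residue field $N$.

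A composite of differential places is a differential place. We obtain one from $L$ to $K$ in case a), and from $\bar L$ to $\bar K$ in case b).

The residue field of $k'$ is a differential field containing $k$. It has finite transcendence degree over $k$ by (F2). It lies in a parametrizable system, so it is algebraic over $k$. Finally, $L/k'$ has dimension 2, since $L/K$ and $k'/k$ have finite transcendence degree. Theorem 3 concludes. ∎

*Proof of Theorem 5.* — Every germ in $H$ has a finite or infinite limit. The bounded germs form a valuation ring $\mathcal O$, with maximal ideal $\mathfrak m$ and residue field $\mathbf R$. The limit of the derivative of a bounded germ can only be 0, so $\mathcal O'\subset\mathfrak m$.

Since the residue field is $\mathbf R$, each finite-dimensional real subspace of $H$ has a basis whose elements have distinct valuations. Every nonzero element of $K\otimes H$ can therefore be written
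$$c\,(a+\eta),\qquad c\in H^*,\quad a\in K^*,\quad \eta\in K\otimes\mathfrak m .$$
It follows that $K\otimes H$ is a domain. It also follows that the localization of $K\otimes\mathcal O$ at $K\otimes\mathfrak m$ is a valuation ring of the fraction field $L$.

This ring and its maximal ideal are stable under $\delta$. The residue fields of $L$ and $H$ are $K$ and $\mathbf R$. As $L/H$ has dimension 2 and parametrizes $K/\mathbf R$, Theorem 3 applies. ∎

*Proof of Theorem 6.* — Let $G$ be the identity component of the Galois group, and let $M$ be the fixed field of a Borel subgroup of $G$. A Picard–Vessiot extension with connected solvable group is Liouvillian [13, §1.5]. So $\bar M/k$ is flat by Theorem 4 b).

The degree $\operatorname{trdeg}M/K$ is the number of positive roots of $G$ modulo its radical. This number is at most 6 in rank at most 2. It remains to bound the dimension $\rho$ of a torus $T\subset G$.

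i) *Initial monomials.* Choose eigenvectors $\theta_1,\dots,\theta_\rho\in L$ for a basis of the characters of $T$, and put $N=\overline{L^T}$. The $\theta_i$ form a transcendence basis of $\bar L/N$, and $\alpha_i=\theta_i'/\theta_i$ lies in $N$.

Order $\mathbf Q^\rho$ lexicographically. Embed $\bar L$ in the algebraically closed field of Hahn series $\sum c_e\theta^e$, with $c_e\in N$ and $e\in\mathbf Q^\rho$. The derivation is
$$(c\theta^e)'=\Bigl(c'+c\sum e_i\alpha_i\Bigr)\theta^e .$$
All the monomials $c\theta^e$ belong to $\bar L$. Let $\operatorname{in}f$ be the initial monomial of $f\neq0$. For a field $F$ between $k$ and $\bar L$, put $\operatorname{in}F=[\{\operatorname{in}f:f\in F^*\}]$, the closure being taken in $\bar L$. This operation has three properties.

- If $F_1\subset F_2$, then $\operatorname{trdeg}(\operatorname{in}F_2/\operatorname{in}F_1)\le\operatorname{trdeg}F_2/F_1$. Indeed, up to algebraic elements, $\operatorname{in}F_2$ is generated over $\operatorname{in}F_1$ by a residual transcendence basis and by monomials whose exponents form a rational basis of the quotient of the value groups. Then (F2) applies.
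- If $F_1'\subset F_2$ and $F_1\subset F_2$, then $(\operatorname{in}F_1)'\subset\operatorname{in}F_2$. Indeed, $(\operatorname{in}f)'$ is either 0 or $\operatorname{in}(f')$.
- If $F=[A]$ for a set $A$ of monomials, then $\operatorname{in}F=F$. Indeed, the initial monomial of a polynomial in $A$ over $k$ is again such a polynomial. The first property handles algebraic elements.

ii) *Monomial flat outputs.* Let $(F_r)$ be the filtration of $\bar L$ defined by its flat outputs, as in the proof of Theorem 3. The fields $E_r=\operatorname{in}F_r$ satisfy the hypotheses of Lemma 9, since their union contains $N$ and the $\theta_i$.

In the proof of that lemma, the transcendence basis of $E_r$ over $E_{r-1}^+$ can be chosen among monomials. Suppose that $b=1$, and let $y$ be a flat output of $B$. The field $B$ is of the form $[A]$ with $A$ a set of monomials, so the fields $\operatorname{in}[y,\dots,y^{(s)}]$ exhaust $B$. Their transcendence degrees increase by at most 1 at each step. The first one that is not algebraic over $k$ is $[\tilde y]$, for a monomial $\tilde y$. Since $\tilde y$ is differentially transcendental, the next ones are $[\tilde y,\tilde y']$, $[\tilde y,\tilde y',\tilde y'']$, and so on. Hence $\tilde y$ is a flat output of $B$.

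Thus $\bar L/k$ has two monomial flat outputs. Differentiation preserves their exponents, so these two exponents span the value group $\mathbf Q^\rho$ of $\bar L$ over $\mathbf Q$. Therefore $\rho\le2$. ∎

*Proof of Theorem 7.* — We replace subfields by spaces of 1-forms. In case a), forms are taken modulo $dt$. For each field $N=\mathcal K(\theta_1,\dots,\theta_i)$, let $\Omega_N$ be the $N$-space spanned by the differentials of its coordinates.

Call a filtration $0=\Omega_{-1}\subset\Omega_0\subset\cdots$ of $\Omega_N$ *admissible* if it is exhaustive, if each term satisfies the Frobenius condition, and if
$$\Omega_r'\subset\Omega_{r+1},\qquad \dim\Omega_{r+1}/\Omega_r\le2.$$
The differentials of the flat outputs and of their derivatives give an admissible filtration for the top field. In case b), we insert the line spanned by $dt$ as its first term.

i) *Admissible filtrations descend from $N(\theta)$ to $N$.* Put $\pi=1/\theta$, $\varepsilon=d\pi/\pi$ and $\mathcal O=N[\pi]_{(\pi)}$. Let
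$$\Lambda=\mathcal O\,\Omega_N\oplus\mathcal O\varepsilon .$$
Since $\pi'/\pi=-\alpha-\beta\pi$, the derivation preserves $\Lambda$ and $\pi\Lambda$. Likewise, $d$ preserves the exterior algebra of $\Lambda$ and the ideal generated by $\pi$. Both operators act modulo $\pi$, and there they restrict to the usual operators on $\Omega_N$.

Let $\bar\Omega_r$ be the image of $\Omega_r\cap\Lambda$ in $\Lambda/\pi\Lambda=\Omega_N\oplus N\varepsilon$. As $\mathcal O$ is a discrete valuation ring, $\dim\bar\Omega_r=\dim\Omega_r$. So the spaces $\bar\Omega_r\cap\Omega_N$ satisfy all the conditions, except perhaps that of Frobenius.

Reducing the Frobenius condition modulo $\pi$ gives, for a basis $\omega_1,\dots,\omega_n$ of $\bar\Omega_r$,
$$d\omega_i\wedge\omega_1\wedge\dots\wedge\omega_n=0.$$
If $\bar\Omega_r\subset\Omega_N$, we are done. Otherwise choose $\omega_1\in\varepsilon+\Omega_N$ and $\omega_2,\dots,\omega_n\in\Omega_N$. For $i\ge2$, the coefficient of $\varepsilon$ gives $d\omega_i\wedge\omega_2\wedge\dots\wedge\omega_n=0$, as required.

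ii) *Conclusion.* We now have an admissible filtration of the rank 2 module $\Omega_{\mathcal K}$ over $\mathcal K[\delta]$. This module has no torsion, because it embeds in the free module on $dz_1,dz_2$, where $z_1,z_2$ are the given flat outputs.

Let $\Omega_r$ be the first term that generates a submodule of rank 2, and let $b\le1$ be the rank generated by $\Omega_{r-1}$. The count of Lemma 9 shows that $\Omega_r$ generates $\Omega_{\mathcal K}$, and that
$$\dim\Omega_r/(\Omega_{r-1}+\Omega_{r-1}')\le2-b.$$
Apply the Frobenius theorem near a generic point. Then $\Omega_{r-1}$ is spanned by differentials $d\xi_i$, and $\Omega_r$ by the $d\xi_i$, the $d\xi_i'$ and at most $2-b$ further exact forms.

If $b=0$, then $\Omega_{r-1}=0$. If $b=1$, the $\xi_i$ generate a subsystem with one control. It has local state equations $x_i'=h_i(x,x_1')$, with $t$ as a parameter in case a). As in Lemma 8, the functions $Dx_i=\partial h_i/\partial x_1'$ do not depend on $x_1'$. So $D$ is a nonzero vector field on the state space, and the flow box theorem gives first integrals that play the role of $S_0$. The reduction of Lemma 8 then lowers the number of states, on dense open sets, until one flat output remains.

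In both cases we obtain two functions whose differentials generate the module of forms. They are flat outputs near generic points. In case b), none of these constructions involves $t$. ∎

## 4. Examples

**Example 10.** — The car $x'\sin\theta=y'\cos\theta$ has the time-dependent flat outputs $z_1=x+t\sin\theta$ and $z_2=y-t\cos\theta$ (compare [1]). As $t\to\infty$,
$$-z_1/z_2\to\tan\theta,\qquad (z_1^2+z_2^2-t^2)/2t\to x\sin\theta-y\cos\theta .$$
These two limits are stationary flat outputs. The leading terms of $z_1$ and $z_2$ alone would only give $\theta$. This is why the proof takes residues of whole fields.

The next two examples start from the equation
$$x'''=\det\bigl(y^{(n)},y^{(n+1)}\bigr),\qquad y=(y_1,y_2).\tag{2}$$
This system has rational flat outputs. To see this, write it as $\delta^3x=Ay_2$, with $A=y_1^{(n)}\delta^{n+1}-y_1^{(n+1)}\delta^n$. Suppose that $\delta^3$ and $A$ had a common left factor of positive order over $\mathbf Q\langle y_1\rangle$. The adjoint $A^*$ would then kill a nonzero polynomial $p(t)$. But $A^*p$ contains the term $\pm2p\,y_1^{(2n+1)}$. So the two operators are left coprime, and by Euclid's algorithm the module defined by the equation is free of rank 1. Together with $y_1$, a generator of this module gives flat outputs.

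**Lemma 11.** — *Let $\partial_l$, $l\ge\rho$, be commuting derivations of a differential $\mathbf Q$-algebra, with $[\partial_l,\delta]=\partial_{l-1}$ for $l>\rho$. Let $x$ and $h=(h_1,h_2)$ be killed by all $\partial_l$ with $l>\rho$. If $x'''=\det(h'',h''')$, then $v=\partial_\rho h$ satisfies $\det(v,v')=0$.*

*Proof.* — Put $w=\partial_{\rho+1}h''$. The commutation rules give
$$\partial_{\rho+2}h''=\partial_{\rho+3}h'''=v,\qquad \partial_{\rho+3}h''=0,\qquad \partial_{\rho+2}h'''=v'+w.$$
The vector $v$ is killed by all $\partial_l$ with $l>\rho$, and $v'$ and $w$ are killed by $\partial_{\rho+2}$. The same computation for $x$ shows that $\partial_{\rho+1}\partial_{\rho+3}$ and $\partial_{\rho+2}^2$ kill $x'''$. Applying these two operators to the equation gives $\det(w,v)=0$ and $2\det(v,v'+w)=0$. ∎

In the applications, the hypothesis on $x$ follows from the one on $h$, by the equation and (F3).

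**Example 12** (oscillating time dependence). — Put $\psi=(\cos t,\sin t)$ and $h=\alpha\psi+\beta\psi'$. The equation $x'''=\det(h'',h''')$ defines a real system $V$ of dimension 2 in the unknowns $x,\alpha,\beta$. It is stationary, because rotations preserve determinants. It is (2) with $n=2$, so it has time-dependent flat outputs and is parametrizable in the sense of [1].

Suppose that $V$ has smooth stationary flat outputs on some open set. Choose one on which $(\alpha,\beta)$ depends, with order $\rho$. On a smaller open set, $(a,b)=\partial_\rho(\alpha,\beta)$ does not vanish. Lemma 11, applied to $v=a\psi+b\psi'$, gives
$$ab'-ba'+a^2+b^2=0 .$$
So the polar angle of $(a,b)$ has derivative $-1$. This is impossible for a function of stationary flat outputs and their derivatives, by the order argument of (F3).

Thus the main theorem of [1] fails as stated, and Theorem 5 fails for $\mathbf R(\cos t,\sin t)$.

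**Example 13** (a Riccati equation). — Let $L/\mathbf C$ be defined by (2) with $n=4$. Put $\Delta=\det(y,y')$ and write $y''=Py'+Qy$, so that $P=\Delta'/\Delta$. The right-hand side of (2) is an element $\Phi$ of $\mathbf C\langle\Delta,Q\rangle$. Let $K=\mathbf C\langle\Delta,Q,x\rangle$.

We have $L=K(y,y')$, and $\mathrm{SL}_2(\mathbf C)$ acts on $L$ and fixes $K$. So $L/K$ is a Picard–Vessiot extension with this group. In particular, $(y,y')$ is a generic point over $\bar K$ of the quadric $\det=\Delta$.

Suppose that $\bar K$ is flat. Let $\rho$ be the order of $(P,Q)$ in a flat output on which it depends. Since $\Delta$ has order less than $\rho$, the $\partial_l$ with $l\ge\rho$ extend to $\bar L$ by $\partial_ly=\partial_ly'=0$. They satisfy the hypotheses of Lemma 11 with $h=y''$. Hence the nonzero vector
$$v=(\partial_\rho P)\,y'+(\partial_\rho Q)\,y$$
has a constant direction $c\in\mathbf C^2\setminus\{0\}$. Then $\det(c,v)=0$ is a nontrivial linear relation over $\bar K$ between the entries of $(y,y')$, a contradiction.

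On the other hand, $a=y_1'/y_1$ solves $a'+a^2=Pa+Q$. The extension $L/K(a)$ is purely Liouvillian, since $y_1'=ay_1$ and $y_2'=ay_2+\Delta/y_1$. So $K(a)$ is flat by Theorem 4. Consequently, quadratic terms cannot be allowed in (1), and the bound of Theorem 6 cannot be lowered to 0.

The same argument shows that $K\langle s\rangle$ is not flat, where $s$ is a new differential indeterminate. Yet this parametrizable system is the specialization at $\epsilon=0$ of $x'''=\Phi+\epsilon s$. Over the constant field $\mathbf C(\epsilon)$, the latter has the flat outputs $x,\Delta,Q$. So Theorem 3 is false in dimension 3.

**Example 14.** — The equation $x_3'=x_1'x_2'$ is parametrized by
$$x_2=z_1'/z_2'',\qquad x_1=x_2'+z_2,\qquad x_3=\tfrac12(x_2')^2+x_2z_2'-z_1 .$$
In the notation of the lemma of [1, §2], we have $r=2$, $v_1=x_1'$ and $f_3=v_2=x_2'$. Then $\partial f_3/\partial z_1''=1/z_2''$, whereas assertion c) of that lemma says that this derivative vanishes.

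## Conclusion

In dimension 2, integrals and exponentials of integrals can be removed from flat outputs that depend rationally on them. A single Riccati equation can already be indispensable. The best constant in Theorem 6 lies between 1 and 6, and we have not determined it. We also do not know whether Theorem 4 holds in dimension 3, where the specialization criterion fails.
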